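# OPTIMAL RATES AND RELATIVE EFFICIENCY FOR RANK-BASED ESTIMATORS OF CONDITIONAL DENSITY AND MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ take values in $[0,1]^d$, and let the conditional density $g(x,y)$ of a real response lie in a sufficiently large Hölder ball of known order $\beta\ge1$ and known radius. We study the estimation of the $j$-th derivative of $g$ in $y$ ($0\le j<\beta$) and of a nondegenerate conditional mode in a known interval ($\beta>2$, counted as $j=1$), when only the coordinatewise ranks of the covariates are observed. The error is measured in probability at a point drawn from the law of $X$. If this law is arbitrary, the minimax rate is exactly $n^{-\min\{(\beta-j)/(2\beta+d+1),\,1/3\}}$. Hence ranks give the same rate as the covariates themselves if and only if $\beta\le d+1+3j$, which for the mode reads $\beta\le d+4$. If the marginal quantile functions have smoothness $s+1$, the exponent $1/3$ becomes $(s+1)/(2s+3)$. If $j\ge1$, $\beta<d+1+3j$ and $X$ has a density, a rank estimator also reproduces the local polynomial estimator computed from the exact covariates with matched bandwidths, to within an arbitrarily small multiple of the rate.

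*Key words and phrases:* Conditional density, conditional mode, rank nearest neighbor estimators, arbitrary design, minimax rate, relative efficiency.

## 1. Introduction

Let $(X_i,Y_i)$, $0\le i\le n$, be independent copies of $(X,Y)$, where $X$ has law $\mu$ on $[0,1]^d$ (the design) and the real variable $Y$ has density $g(x,\cdot)$ given $X=x$. We wish to estimate, at $x=X_0$, a derivative $\partial_y^jg(x,y_0)$ or the conditional mode
$$M(x)=\arg\max_y g(x,y).\tag{1.1}$$
By a *rank estimator* we mean a function, possibly randomized, of $Y_1,\dots,Y_n$ and of the signs of the differences $X_{ik}-X_{i'k}$, $0\le i,i'\le n$, $1\le k\le d$.

For $d=1$, rank nearest neighbor (RNN) smoothing goes back to Yang (1981) and Stute (1984). Mehra, Ramakrishnaiah and Sashikala (2000) applied it to the conditional density, its derivatives and the mode. They argued that it is preferable to the kernel method of Samanta and Thavaneswaran (1990): it needs only ranks, requires no design density, and appears to be more efficient. Their bias expansion, however, is made in the variable $u=F(x)$, where $F$ is the d.f. of $X$, and so needs $F^{-1}$ to be smooth. Warped bases (Kerkyacharian and Picard (2004), Chagny (2013)) likewise impose smoothness on $g(F^{-1}(u),y)$.

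The distinction matters. Let $g$ have three bounded derivatives, and let the design density be merely bounded below. For $j=1$, the usual error bound of an RNN estimator with bandwidths $a$ and $h$ is $a+h^2+(nah^3)^{-1/2}$, which is at best $n^{-2/9}$. With exact covariates the rate is $n^{-1/4}$. For the theory with exact covariates see Stone (1980), Fan, Yao and Tong (1996), Efromovich (2007) and Bertin, Lacour and Rivoirard (2016).

Our aim is to find out how much is really lost by keeping only the ranks. Under the assumptions of Section 2, with smoothness $\beta$ and an arbitrary design, we show that the best rate for rank estimators is the slower of the classical rate and $n^{-1/3}$. In the example above, $n^{-1/4}$ is therefore attainable from ranks, even if the design is singular or has atoms. For the mode with $d=1$, ranks lose nothing in rate up to five derivatives, and they lose a power of $n$ beyond five.

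The closest earlier results concern composite functions (Horowitz and Mammen (2007), Juditsky, Lepski and Tsybakov (2009), Baraud and Birgé (2014)), since on the rank scale $g$ is composed with unknown monotone maps. In the example, that approach suggests the $L^2$ rate $n^{-1/3}$ for $g$, and interpolation again gives only $n^{-2/9}$ for the derivative. The improvement comes from treating each scale in $y$ separately. The part of $g$ which oscillates at scale $\ell$ in $y$ has slope $O(\ell^{\beta-1})$ in $x$. Fine scales are thus noisy but insensitive to the position of the covariate, and coarse scales are sensitive but easy to estimate.

We borrow the separate approximation of inner and outer functions from the work on composite functions, and exponential weighting from Catoni (2004). Scale-dependent windows are familiar from tensor product wavelets (Neumann (2000)). One boundary case needs a further device, in which the coarse scales correct the windows of the fine ones. It draws on the selection principle of Lepski (1990) and the two-group method of Wald (1940).

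Section 2 contains the assumptions and the theorems, and Section 3 the proofs. Relative efficiency and the limits of the results are discussed in Section 4.

## 2. Assumptions and preliminaries

Put $\beta_0=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the maximum of the sup norms of the derivatives of $f$ of order at most $\beta_0$ and of the Hölder constants, with exponent $\beta-\beta_0$, of those of order $\beta_0$.

ASSUMPTIONS. The numbers $\beta\ge1$, $s\ge0$ and $L,\kappa>0$ are known.

**A.I.** The function $g$ is defined on $\mathbb R^{d+1}$ and $\|g\|_\beta\le L$. For $x\in[0,1]^d$, $g(x,\cdot)$ is the conditional density of $Y$.

**A.II.** The target $\theta(x)$ is either (i) $\partial_y^jg(x,y_0)$, with $y_0$ fixed and $0\le j<\beta$, or (ii) $M(x)$. In case (ii) we put $j=1$ and require that $\beta>2$ and that, for $x\in[0,1]^d$ and $|y|\le1$,
$$|M(x)|<1,\qquad g(x,M(x))-g(x,y)\ge\kappa(y-M(x))^2.$$

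**A.III.** If $s=0$, $\mu$ is any probability on $[0,1]^d$. If $s>0$, its marginal quantile functions satisfy $\|Q_k\|_{s+1}\le L$ on $[0,1]$. The dependence between the coordinates is unrestricted in both cases.

Let $\mathcal P_s$ be the class of pairs $(g,\mu)$ satisfying A.I–A.III, and set
$$\gamma=\frac{\beta-j}{2\beta+d+1},\qquad \alpha=\frac{s+1}{2s+3},\qquad \rho_n=n^{-\min(\gamma,\alpha)},\qquad h=n^{-1/(2\beta+d+1)}.\tag{2.1}$$
Constants $C,c>0$ do not depend on $n$, $g$ or $\mu$. Put $N=n+1$. We break ties at random and write $r_i\in\{0,\dots,n\}^d$ for the rank vector of $X_i$. Equivalently, $X_{ik}=Q_k(U_{ik})$ with $U_{ik}$ uniform, and the $r_{ik}$ are the ranks of the $U_{ik}$. We write $E'$ for expectation given all covariates and ranks.

We need two entropy bounds (van der Vaart and Wellner (1996), Theorems 2.7.1 and 2.7.5).

PROPOSITION 2.1. *Let $0<\eta\le1$.* (i) *The set $\{\|f\|_\beta\le1\}$ on $[0,1]^d$ has an $\eta$-net in sup norm of log-cardinality at most $C\eta^{-d/\beta}$.* (ii) *For every probability $P$ on $\mathbb R$, the monotone functions with values in $[0,1]$ have an $\eta$-net in $L^2(P)$ of log-cardinality at most $C/\eta$, with $C$ universal.*

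Take a compactly supported orthonormal scaling function $\phi$ and wavelet $\psi$ of class $C^{\beta_0+2}$, with $\psi$ orthogonal to polynomials of degree at most $\beta_0$ (Daubechies (1992)). The letter $\ell$ always ranges over $1,\frac12,\frac14,\dots$. For $t\in\mathbb Z$ put $e_{1t}(y)=\phi(y-t)$, and $e_{\ell t}(y)=2^{-1/2}\psi(y/(2\ell)-t)$ if $\ell<1$. These functions are orthogonal, with $\int e_{\ell t}^2=\ell$ and $|e_{\ell t}^{(\nu)}|\le C\ell^{-\nu}$ for $\nu\le\beta_0+2$. For each $\ell$ their supports have length $O(\ell)$ and bounded overlap. For $x\in[0,1]^d$,
$$g=\sum_\ell g_\ell,\qquad g_\ell(x,y)=\sum_tb_{\ell t}(x)e_{\ell t}(y),\qquad b_{\ell t}(x)=\ell^{-1}\int e_{\ell t}(y)g(x,y)\,dy.\tag{2.2}$$
Taylor's formula in $y$, applied to the $x$-derivatives of $g$, gives
$$\|\ell^{-\beta}b_{\ell t}(\ell\,\cdot)\|_\beta\le C.\tag{2.3}$$
In particular $|\partial_y^\nu g_\ell|\le C\ell^{\beta-\nu}$, so (2.2) may be differentiated $\nu<\beta$ times in $y$. For fixed $y$ put
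$$T_\ell(x)=\partial_y^jg_\ell(x,y),\qquad \zeta_{\ell i}=\ell^{-1}\sum_te_{\ell t}(Y_i)e^{(j)}_{\ell t}(y).$$
Then, uniformly in $y$,
$$E'\zeta_{\ell i}=T_\ell(X_i),\qquad E'\zeta_{\ell i}^2\le C\ell^{-1-2j},\qquad \|\ell^{j-\beta}T_\ell(\ell\,\cdot)\|_\beta\le C.\tag{2.4}$$

**Main results.**

THEOREM 2.1. *Under* A.I–A.III *there are rank estimators $\hat\theta_n$ such that*
$$\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_s}P\big(|\hat\theta_n-\theta(X_0)|>t\rho_n\big)=0.$$
*If $X_0,\dots,X_n$ may be used, $\rho_n$ can be replaced by $n^{-\gamma}$.*

THEOREM 2.2. *Let $L$ be sufficiently large and $\kappa$ sufficiently small. There is $c>0$ such that the following hold for all large $n$.*

(i) *Every estimator, even one using $X_0,\dots,X_n$, satisfies $\sup_{\mathcal P_s}P(|\hat\theta_n-\theta(X_0)|\ge cn^{-\gamma})\ge c$.*

(ii) *Every rank estimator satisfies $\sup_{\mathcal P_s}P(|\hat\theta_n-\theta(X_0)|\ge cn^{-\alpha})\ge c$. This remains true for one known $g\in C^\infty$ and designs with densities between $1/2$ and $2$.*

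Comparing $\gamma$ with $\alpha$, we obtain the following.

COROLLARY 2.1. *Under the conditions of Theorem* 2.2, *the minimax rate of rank estimators is $\rho_n$. It equals the minimax rate with exact covariates if and only if*
$$\beta\le(s+1)(d+1)+(2s+3)j.$$

The next theorem goes beyond rates. Suppose that $\mu$ has a density, with marginal d.f.'s $F_k$ and $f_k=F_k'$. Let $W\ge0$ be continuous on $\mathbb R^d$, compactly supported and not identically zero. Let $K$ be $C^\infty$ on $\mathbb R$ with compact support, $\int K=1$ and $\int y^\nu K(y)dy=0$ for $1\le\nu<\beta-j$. Put $K_h=h^{-1}K(\cdot/h)$. Let $P(z)$ be the vector of monomials of degree at most $\beta_0$, and set
$$z_{ik}=\frac{f_k(X_{0k})(X_{ik}-X_{0k})}{h},\qquad 
\omega_i=P(0)^{\top}\Big(\sum_{i'=1}^nP(z_{i'})P(z_{i'})^{\top}W(z_{i'})\Big)^{-1}P(z_i)W(z_i),\tag{2.5}$$
with $\omega_i=0$ if the matrix is singular. Then $\check g(y)=\sum_{i=1}^n\omega_iK_h(y-Y_i)$ is the ordinary local polynomial estimator, with bandwidth $h/f_k(X_{0k})$ in the $k$-th coordinate. Constant factors in the bandwidths can be absorbed in $W$ and $K$. Let $\check\theta_n$ be $\check g^{(j)}(y_0)$ or, for the mode, the smallest maximizer of $\check g$ on $[-1,1]$.

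THEOREM 2.3. *Assume* A.I *and* A.II, *with $j\ge1$ and $\beta<d+1+3j$. For each $\delta>0$ there are rank estimators $\tilde\theta_n$, not depending on $g$ or $\mu$, such that for every $g$ and every absolutely continuous $\mu$,*
$$\limsup_{n\to\infty}P\big(|\tilde\theta_n-\check\theta_n|>\delta n^{-\gamma}\big)\le\delta.$$

## 3. Proofs

We begin with three lemmas. The first is a leave-one-out form of the oracle inequality for exponential weights.

LEMMA 3.1. *Let $A\ge1\ge\ell$. Let $Z_i$, $i\in I$, be finitely many independent random vectors with means $f_0(i)$, such that $|f_0(i)|\le A$, $|Z_i|\le A/\ell$ and $E\langle v,Z_i\rangle^2\le A|v|^2/\ell$ for all $v$. Let $\pi$ be a probability on a countable set of maps $f$ on $I$ with $|f|\le A$. Put $\lambda=\ell/(8A^2)$, and let $\hat f(i)$ be the mean of $f(i)$ under*
$$\pi_i(f)\propto\pi(f)\exp\Big\{-\lambda\sum_{i'\ne i}\big(|f(i')|^2-2\langle f(i'),Z_{i'}\rangle\big)\Big\}.$$
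*Then, with $D(f)=\sum_i|f(i)-f_0(i)|^2$,*
$$E\,D(\hat f)\le C\inf_f\{D(f)+\lambda^{-1}\log(1/\pi(f))\}.$$

PROOF. Define $\hat\pi$ like $\pi_i$, but with the full sum. Each term of the exponent is bounded by $3/8$, so $\pi_i\le C\hat\pi$. Jensen's inequality gives $D(\hat f)\le C\hat\pi(D)$, where $\hat\pi(D)=\sum_f\hat\pi(f)D(f)$.

Put $V(f)=2\sum_i\langle f(i)-f_0(i),Z_i-f_0(i)\rangle$, so that $\hat\pi\propto\pi e^{-\lambda(D-V)}$. The summands of $\lambda V$ are centered and bounded by one. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$Ee^{\lambda V(f)}\le e^{4\lambda^2AD(f)/\ell}\le e^{\lambda D(f)/2}.$$
By the variational formula for the Kullback–Leibler divergence,
$$\lambda\hat\pi(V-D/2)\le \mathrm{KL}(\hat\pi,\pi)+\log\pi\big(e^{\lambda(V-D/2)}\big),$$
and the last term has nonpositive expectation. Hence
$$\tfrac12\lambda E\hat\pi(D)\le E\{\lambda\hat\pi(D-V)+\mathrm{KL}(\hat\pi,\pi)\}.$$
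Among all probabilities, $\hat\pi$ minimizes the expression in braces. Replacing it by the point mass at $f$ bounds the right side by $\lambda D(f)+\log(1/\pi(f))$. □

Let $y_*(x)=y_0$ in case A.II(i), and $y_*(x)=M(x)$ in case A.II(ii). This function is Lipschitz. Indeed, adding the inequalities of A.II at $x$ and $x'$ gives
$$2\kappa|M(x)-M(x')|^2\le C|x-x'|\,|M(x)-M(x')|.$$
For functions of $y$ define
$$\|f\|_*=\sup_y\frac{|f(y)|}{1+|y-y_*(X_0)|/h}.$$
When $g$ and $g_\ell$ appear as functions of $y$ alone, they are evaluated at $x=X_0$. Finally put $\delta_0=\beta/(2\beta+d)-\gamma>0$ and
$$S=S_\ell=n\ell^{2\beta+d+1},\qquad\text{so that}\quad \ell^{\beta-j}=n^{-\gamma}S^\gamma.$$

LEMMA 3.2. *For $h\le\ell\le1$ there are rank estimators $\hat g_\ell$ such that, for $\nu=j,j+1$,*
$$h^{\nu-j}E\|(\hat g_\ell-g_\ell)^{(\nu)}\|_*\le Cn^{-\gamma}\big(S^{-\delta_0/2}+S^{\gamma-\alpha}\tau_\ell\big).\tag{3.1}$$
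*Here $0<\tau_\ell\le1$, and $\sum_{\ell\ge h}\tau_\ell\le C$ unless $d=1$ and $s=0$.*

PROOF. Let $R=1$ if $d=1$. Otherwise let $R$ be the largest power of two not exceeding $\min(S^{\delta_0},1/\ell)$. Put
$$w=R\ell,\qquad \eta=\max\Big\{S^{-\beta/(2\beta+d)},\ \big(\ell^{s/(s+1)}R^{-d}S^{-1}\big)^{\alpha}\Big\}.\tag{3.2}$$
Then $h\le w\le1$ and $S^{-1/2}\le\eta\le1$.

*Step 1: cells and blocks.* Divide each rank axis into $1/w$ intervals according to the value of $\lfloor r/(Nw)\rfloor$. Each contains at most $2Nw$ ranks. For an interval $J$ of the $k$-th axis, let $m_J$ be the smallest integer exceeding $w^{-1}$ times the range of $\{X_{ik}:r_{ik}\in J\}$. These ranges add up to at most one, so on each axis
$$\sum_Jm_J\le2/w.\tag{3.3}$$
A *cell* $I$ is a nonempty set of the form $\{i:r_i\in J_1\times\dots\times J_d\}$.

Divide the $y$-axis into intervals of length $w$. A *block* $B$ consists of the indices $t$ for which the support of $e_{\ell t}$ begins in one such interval, whose left end we call $y_B$. Thus $|B|\le R$. For a cell and a block put
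$$Z_i=(\ell^{-1}e_{\ell t}(Y_i))_{t\in B},\qquad f_0(i)=(b_{\ell t}(X_i))_{t\in B},\qquad i\in I.$$
Under $E'$ the conditions of Lemma 3.1 hold with a constant $A$. This follows from bounded overlap, orthogonality, $g\le L$ and $R^{1/2}\ell^\beta\le1$.

*Step 2: the prior.* First let $s=0$. Let $x_k$ be the smallest $X_{ik}$ with rank in $J_k$, and define $q_k(r_{ik})=(X_{ik}-x_k)/\ell$. By (2.3),
$$f_0(i)=\big(\ell^\beta\varphi_t(q_1(r_{i1}),\dots,q_d(r_{id}))\big)_{t\in B},\qquad \|\varphi_t\|_\beta\le C,\tag{3.4}$$
where $q_k$ is nondecreasing with values in $[0,m_kR]$ and $m_k=m_{J_k}$.

For each $m\in\{1,2,\dots\}^d$ consider all maps of the form (3.4). Approximate each $\varphi_t$ within $\eta$ in sup norm on each unit cube of $\prod_k[0,m_kR]$. Approximate each $q_k$ within $\eta$ in the empirical $L^2$ norm of the cell, by a function with values in $[0,m_kR]$. The $\varphi_t$ are Lipschitz, so we obtain a finite set $\mathcal N_m$ which approximates every such map with squared error at most $CR\ell^{2\beta}\eta^2|I|$. By Proposition 2.1 and (3.2),
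$$\log|\mathcal N_m|\le C\Big(\prod_km_k\Big)\big(R^{d+1}\eta^{-d/\beta}+R\ell^{s/(s+1)}\eta^{-1/(s+1)}\big)\le C\Big(\prod_km_k\Big)R^{d+1}S\eta^2.\tag{3.5}$$
Let $\pi$ be the mixture of the uniform laws on the $\mathcal N_m$ with weights $2^{-m_1-\dots-m_d}$. In this case put $\bar X_i=X_i$.

If $s>0$, put $\bar X_{ik}=Q_k(r_{ik}/N)$. The moments of uniform order statistics give $E|X_i-\bar X_i|^2\le C/N$. The map $i\mapsto(b_{\ell t}(\bar X_i))_{t\in B}$ has the form (3.4) with
$$q_k(r)=\{Q_k(r/N)-Q_k(r^0/N)\}/\ell,\qquad r^0=\min J_k,$$
and $|q_k|\le CR$. In the variable $(r-r^0)/(Nw)\in[0,1]$, $q_k$ is a polynomial of degree less than $s+1$ with coefficients $O(R)$, plus a function of $\|\cdot\|_{s+1}$-norm $O(w^{s+1}/\ell)$. These functions have an $\eta$-net in sup norm of log-cardinality at most
$$C\log(2R/\eta)+CR\ell^{s/(s+1)}\eta^{-1/(s+1)}.$$
So a single net satisfies (3.5) with all $m_k=1$, and we let $\pi$ be uniform on it.

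In both cases we choose the nets as functions of the unlabelled set of rank vectors. Their elements are bounded by a constant, which we include in $A$. Lemma 3.1 now gives, for every block,
$$\sum_{i\in I}E'|\hat f_B(i)-f_0(i)|^2\le V_I:=CR\ell^{2\beta}\Big\{\eta^2|I|+\eta^2Nw^d\prod_km_{J_k}+\ell^{-2}\sum_{i\in I}|X_i-\bar X_i|^2\Big\}.$$
By (3.3) and $(N\ell^2)^{-1}\le S^{-1}\le\eta^2$,
$$E\sum_IV_I\le CNR\ell^{2\beta}\eta^2.\tag{3.6}$$

*Step 3: the error near $y_*(X_0)$.* Put
$$\Xi(i)=\sup_B\frac{|\hat f_B(i)-(b_{\ell t}(X_i))_{t\in B}|}{1+|y_B-y_*(X_i)|/w},\qquad m_I=\sum_km_{J_k}.$$
On a cell, $y_*(X_i)$ varies by at most $Cwm_I$. Therefore
$$\sum_B\max_{i\in I}\big(1+|y_B-y_*(X_i)|/w\big)^{-2}\le Cm_I,$$
and so $\sum_{i\in I}E'\Xi(i)^2\le Cm_IV_I$. Also $\sum_I|I|m_I\le4dN$ by (3.3). The construction treats all indices alike, so the $\Xi(i)$ have the same law. The Cauchy–Schwarz inequality and (3.6) yield
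$$E\,\Xi(0)\le CN^{-1}E\sum_I(|I|m_IV_I)^{1/2}\le CR^{1/2}\ell^\beta\eta.$$

The vectors $\hat f_B(0)$ depend only on the ranks and on $Y_1,\dots,Y_n$. Let $\hat g_\ell=\sum_t\hat b_{\ell t}e_{\ell t}$, where the $\hat b_{\ell t}$ are their entries. Since $w\ge\ell\ge h$, we have $\|(\hat g_\ell-g_\ell)^{(\nu)}\|_*\le C\ell^{-\nu}\Xi(0)$. Substituting (3.2) and using $R\le S^{\delta_0}$ gives (3.1) with
$$\tau_\ell=R^{1/2-d\alpha}\ell^{s/(2s+3)}.$$
If $d\ge2$, then $\tau_\ell\le R^{-1/6}\le C(S^{-\delta_0/6}+\ell^{1/6})$. If $d=1$, then $\tau_\ell=\ell^{s/(2s+3)}$. The assertions about $\tau_\ell$ follow. □

When $d=1$, $s=0$ and $\gamma=\alpha$, all scales contribute equally to (3.1), and summation loses a factor $\log n$. The next lemma removes this factor.

LEMMA 3.3. *Let $d=1$, $s=0$ and $\beta=2+3j$. For each $y$ there is a rank estimator $\hat T(y)$ such that, outside an event of probability $O(h)$ determined by $r_0$,*
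$$E'|\hat T(y)-\partial_y^jg(X_0,y)|\le C\Lambda^5n^{-1/3}.$$
*Here $\Lambda\ge1$ depends only on the covariates and ranks, and $P(\Lambda>t)\le C/t$.*

PROOF. Put $\Lambda=1+\max_{i\ne0}N|X_i-X_0|/|r_i-r_0|$. The spacings of the ordered covariates have sum at most one, and $r_0$ is uniform given these spacings. So the tail bound is the Hardy–Littlewood maximal inequality for sequences.

Write $\rho=n^{-1/3}$ and $p=1+2j$, so that $\rho=h^{p+1}=h^{\beta-j}$. For $\ell\ge h$ put $a_\ell=\rho\ell^{-p}$, and let $v_\ell$ be the largest power of two not exceeding $(\ell/h)^{1/2}$. Then $\rho\le a_\ell\le v_\ell a_\ell\le h$.

Let $A_\ell^+(a)$ and $A_\ell^-(a)$ be the averages of $\zeta_{\ell i}$ over the $\lceil na\rceil$ observations ranked immediately above and below $X_0$. Outside an event of probability $O(h)$ they exist for all $a\le h$. Let $D^\pm(a)$ be the corresponding averages of $X_i-X_0$. For $a\ge\rho$ we have $D^-(a)\le0\le D^+(a)$ and $|D^\pm(a)|\le2\Lambda a$.

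By (2.4), $T_\ell'(X_0)=c_\ell\ell^p$ with $|c_\ell|\le C$, and $T_\ell'$ has Lipschitz constant $C\ell^{p-1}$. Write
$$A_\ell^\pm(a)=T_\ell(X_0)+c_\ell\ell^pD^\pm(a)+\varepsilon_\ell^\pm(a),\qquad \varepsilon_\ell=|\varepsilon_\ell^+|+|\varepsilon_\ell^-|.\tag{3.7}$$
For $\ell'\ge\ell$ and $1\le v\le v_\ell$,
$$\{E'\varepsilon_{\ell'}(va_\ell)^2\}^{1/2}\le C(nva_\ell\ell'^p)^{-1/2}+C\Lambda^2\ell'^{p-1}(va_\ell)^2\le C\Lambda^2\rho v^{-1/2}(\ell'/\ell)^{p-1},\tag{3.8}$$
because $na_\ell\ell^p=\rho^{-2}$ and $\ell^{p-1}a_\ell^2=\rho(h/\ell)^{p+1}\le\rho v^{-4}$.

*Step 1: a preliminary estimator.* Choose $v\in\{1,2,4,\dots,v_\ell\}$ to minimize
$$\Psi(v)=|A_\ell^+(va_\ell)-A_\ell^-(va_\ell)|+\rho v^{-1/4},$$
and let $\bar T_\ell=A_\ell^+(va_\ell)$ for this $v$. Put $\xi=1+\rho^{-1}\sum_vv^{1/4}\varepsilon_\ell(va_\ell)$. By (3.8), $E'\xi^2\le C\Lambda^4$. Since $0\le D^+\le D^+-D^-$, (3.7) gives
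$$|\bar T_\ell-T_\ell(X_0)|\le2\xi\min_v\Psi(v)\le2\xi\rho\min_v\{4\Lambda|c_\ell|v+\xi v^{-1/4}\}.$$
Taking the admissible $v$ nearest to $|c_\ell|^{-4/5}$, we get
$$E'|\bar T_\ell-T_\ell(X_0)|\le C\Lambda^5\rho\,(|c_\ell|^{1/5}+v_\ell^{-1/4}).\tag{3.9}$$

*Step 2: balancing the window.* Fix $\ell$ and put $a=v_\ell a_\ell$. For $0\le u\le1$ let
$$A_{\ell'}[u]=uA_{\ell'}^+(a)+(1-u)A_{\ell'}^-(a),$$
and define $D[u]$ in the same way. Then $D[u]=0$ for some unknown $u$. We look for it by means of the coarser scales. Let $\hat u$ be the smallest minimizer of
$$\Phi(u)=\sum_{\ell'\ge\ell}(\ell/\ell')^{p-1/2}\big|A_{\ell'}[u]-\bar T_{\ell'}\big|,$$
and put $\hat T_\ell=A_\ell[\hat u]$. Set
$$\bar c_\ell=\sum_{\ell'\ge\ell}(\ell'/\ell)^{1/2}|c_{\ell'}|,\qquad 
\mathcal E_\ell=\sum_{\ell'\ge\ell}(\ell/\ell')^{p-1/2}\{\varepsilon_{\ell'}(a)+|\bar T_{\ell'}-T_{\ell'}(X_0)|\}.$$
By (3.7), $\Phi(u)$ differs from $\ell^p\bar c_\ell|D[u]|$ by at most $\mathcal E_\ell$. Hence $\ell^p\bar c_\ell|D[\hat u]|\le2\mathcal E_\ell$ and, with $0/0=0$,
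$$|\hat T_\ell-T_\ell(X_0)|\le2\mathcal E_\ell|c_\ell|/\bar c_\ell+\varepsilon_\ell(a).$$
Now $|c_{\ell'}|\le C\min(1,\bar c_\ell)$ for $\ell'\ge\ell$. So (3.8) and (3.9) give
$$E'\mathcal E_\ell\le C\Lambda^5\rho\{\min(1,\bar c_\ell)^{1/5}+v_\ell^{-1/4}\},$$
and therefore
$$E'|\hat T_\ell-T_\ell(X_0)|\le C\Lambda^5\rho\{\min(\bar c_\ell^{1/5},\bar c_\ell^{-1})+v_\ell^{-1/4}\}.$$
Since $\bar c_{\ell/2}\ge\sqrt2\,\bar c_\ell$, the terms in braces have a bounded sum over $\ell\ge h$. The scales $\ell<h$ contribute $O(\rho)$ to the target. Thus $\hat T(y)=\sum_{\ell\ge h}\hat T_\ell$ has the required property. □

PROOF OF THEOREM 2.1. All $O_P$ terms in this proof are uniform over $\mathcal P_s$. Put $\hat g=\sum_{\ell\ge h}\hat g_\ell$ and $\Delta=\|(\hat g-g)^{(j)}\|_*$. The numbers $S_\ell$ form a geometric progression between $1$ and $n$, and the omitted scales contribute $O(n^{-\gamma})$. Summing (3.1) gives $E\Delta\le C\rho_n$, except in the case of Lemma 3.3, where it gives $E\Delta\le C\rho_n\log n$. Together with Lemma 3.3, this proves the theorem under A.II(i).

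For the mode, write $M=M(X_0)$, let $\hat M$ be the smallest maximizer of $\hat g$ on $[-1,1]$, and put $t=|\hat M-M|$. Then
$$\kappa t^2\le g(M)-g(\hat M)\le(\hat g-g)(\hat M)-(\hat g-g)(M)\le t\Delta(1+t/h).\tag{3.10}$$
Hence $t\le2\Delta/\kappa$ whenever $\Delta\le\kappa h/2$. Since $\beta>2$, we have $\rho_n\log n=o(h)$. The assertion follows outside the case of Lemma 3.3.

In that case compute $\hat g$ and $\hat M$ from one half of the sample. By (3.10) and by (3.1) with $\nu=2$,
$$\hat M-M=O_P(\rho_n\log n),\qquad \hat g''(\hat M)-g''(M)=O_P(h^{-1}\rho_n\log n).$$
Compute $\hat T(\hat M)$ from the other half. The bound of Lemma 3.3 is uniform in $y$, so conditioning also on the first half gives $\hat T(\hat M)=g'(\hat M)+O_P(\rho_n)$. As $g'(M)=0$ and $g''(M)\le-2\kappa$,
$$\hat M-\hat T(\hat M)/\hat g''(\hat M)=M+O_P(\rho_n+h^{-1}\rho_n^2\log^2n)=M+O_P(\rho_n).$$

Finally, suppose that the covariates are observed. In the construction for $s=0$ the functions $q_k$ are then known and need no net. Taking $R=1$ and $\eta=S^{-\beta/(2\beta+d)}$ removes the second term of (3.1), and the same argument gives the rate $n^{-\gamma}$. □

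PROOF OF THEOREM 2.2. We use models indexed by sign vectors $\sigma$, in which the estimator is given $U_0$ and $(U_i,Y_i)$, $1\le i\le n$, with the $U_i$ uniform on the cube. Suppose that, for $U_0$ in a set of probability at least $2^{-d}$, there is an index $t=t(U_0)$ with the following property. Reversing $\sigma_t$ changes the target by at least $2\Delta$, and changes the law of the data by at most $1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the two conditional probabilities of an error at least $\Delta$ then add up to at least $1/2$. Averaging over $\sigma$ and $U_0$ shows that some model has error probability at least $2^{-d-2}$.

Let $\varphi$ be the standard normal density. Let $\chi$ be $C^\infty$, with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $c_0>0$ be small.

(i) Take $X=U$ and $a=1/\lceil1/h\rceil$. Choose $\vartheta\in C_c^\infty(\mathbb R)$ with $\int\vartheta=0$ and $\vartheta^{(j)}(0)=1$. With $y_0=0$ for the mode, put
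$$g_\sigma(x,y)=\varphi(y-y_0)+c_0a^\beta\,\vartheta\Big(\frac{y-y_0}a\Big)\sum_{t\in\{0,\dots,1/a-1\}^d}\sigma_t\prod_k\chi(x_k/a-t_k).$$
These functions satisfy A.I. For $\beta>2$ the perturbation tends to zero in $C^2$, so A.II(ii) holds for large $n$. Reversing one sign gives divergence at most $Cc_0^2na^{2\beta+d+1}\le1/2$.

On the central part of the $t$-th cube, this reversal changes $\partial_y^jg_\sigma(x,y_0)$ by $2c_0a^{\beta-j}$. For the mode, $\partial_yg_\sigma(x,0)=\sigma_tc_0a^{\beta-1}$ there, while $-C\le\partial_y^2g_\sigma<0$ near zero. Hence $\sigma_tM(x)\ge ca^{\beta-1}$. In both cases we may take $\Delta=cn^{-\gamma}$.

(ii) Let $g(x,y)=\varphi(y-y_1-x_1/2)$. For the mode take $y_1=0$. Otherwise choose $y_1$ so that $\varphi^{(j+1)}$ has no zero in $[y_0-y_1-1/2,\,y_0-y_1]$. Then $\theta(x)$ is a function of $x_1$ whose derivative is bounded away from zero. With $a=1/\lceil n^{1/(2s+3)}\rceil$ put
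$$Q_\sigma(u)=u+c_0a^{s+1}\sum_{t=0}^{1/a-1}\sigma_t\chi(u/a-t),\qquad X_i=(Q_\sigma(U_{i1}),U_{i2},\dots,U_{id}).$$
These designs satisfy A.III and have densities between $1/2$ and $2$. The ranks are functions of the $U_i$ which do not depend on $\sigma$. Reversing $\sigma_t$ gives divergence at most $c_0^2na^{2s+3}/2\le1/2$. It changes $\theta(X_0)$ by at least $ca^{s+1}$ when $U_{01}$ lies in the middle half of the $t$-th interval. So we may take $\Delta=cn^{-\alpha}$. □

PROOF OF THEOREM 2.3. Here $U_{ik}=F_k(X_{ik})$. Since $\mu$ has a density, it is absolutely continuous with respect to the product of its marginals. Thus $U_i$ has a density $f_U$. Put
$$\Lambda=1+1/f_U(U_0)+\sum_k1/f_k(X_{0k}),\qquad\text{so that}\quad E\Lambda\le d+2.$$
Define $\omega_i^R$ by (2.5), with $z_i$ replaced by $z_i^R=(r_i-r_0)/(nh)$.

*Step 1: the weights.* For $\mu$-almost every value of $X_0$, each $F_k$ has a positive finite derivative at $X_{0k}$, and $U_0$ is a Lebesgue point of $f_U$ with $f_U(U_0)>0$. Condition on such a value, and put $z_i^U=(U_i-U_0)/h$.

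Consider the indices for which one of $z_i,z_i^R,z_i^U$ lies in the support of $W$. Over these, the three vectors differ by $o_P(1)$ uniformly. For $z_i$ this follows from the monotonicity and differentiability of $F_k$. For $z_i^R$ it follows from the $O_P(n^{-1/2})$ uniform error of an empirical d.f. There are $O_P(nh^d)$ such indices, and
$$(nh^d)^{-1}\sum_if(z_i^U)\to f_U(U_0)\int f$$
in probability for every bounded measurable $f$ of compact support.

So both matrices in (2.5), divided by $nh^d$, tend to the positive definite matrix $f_U(U_0)\int PP^{\top}W$. Consequently
$$\sum_i|\omega_i^R-\omega_i|=o_P(1),\qquad nh^d\sum_i(\omega_i^R-\omega_i)^2=o_P(1).\tag{3.11}$$
Moreover, with probability tending to one, the $\omega_i$ reproduce at $X_0$ the polynomials in $x$ of degree at most $\beta_0$, and
$$\sum_i|\omega_i|\le C,\qquad nh^d\sum_i\omega_i^2\le C\Lambda,\qquad |X_i-X_0|\le C\Lambda h\ \text{ if }\omega_i\ne0.\tag{3.12}$$
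By dominated convergence these statements also hold unconditionally.

*Step 2: the estimator.* Fix a large $H$, and let $\Pi$ be the orthogonal projection on the $e_{\ell t}$ with $\ell\ge Hh$. It acts on finite signed measures through their coefficients. Let $G$ and $G^R$ be the measures with masses $\omega_i$ and $\omega_i^R$ at $Y_i$. Using Lemma 3.2 with $s=0$, define the rank estimator
$$\tilde g=K_h*\Big\{(1-\Pi)G^R+\sum_{\ell\ge Hh}\hat g_\ell\Big\},$$
and obtain $\tilde\theta_n$ from $\tilde g$ as $\check\theta_n$ was obtained from $\check g=K_h*G$. Then $\tilde g-\check g=D_1+D_2+D_3$, where
$$D_1=K_h*(1-\Pi)(G^R-G),\qquad D_2=K_h*\sum_{\ell\ge Hh}(\hat g_\ell-g_\ell),\qquad D_3=K_h*\Pi(g-G).$$
We bound the $j$-th derivatives at $y=y_*(X_0)$, using $n^{-\gamma}=h^{\beta-j}=(nh^{d+1+2j})^{-1/2}$.

First, $D_1^{(j)}(y)=\sum_i(\omega_i^R-\omega_i)\chi(Y_i)$, where now $\chi=(1-\Pi)K_h^{(j)}(y-\cdot)$. We have $|E'\chi(Y_i)|\le C(Hh)^{\beta-j}$ and $E'\chi(Y_i)^2\le Ch^{-1-2j}$. So (3.11) gives $D_1^{(j)}(y)=o_P(n^{-\gamma})$.

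Next, $\gamma<1/3$, so (3.1) gives $E|D_2^{(j)}(y)|\le CH^{-c}n^{-\gamma}$.

Lastly, on the event in (3.12), (2.4) shows that $\sum_i\omega_i\zeta_{\ell i}-T_\ell(X_0)$ has conditional $L^2$ norm at most
$$C\Lambda^\beta\ell^{-j}h^\beta+C\Lambda^{1/2}(nh^d\ell^{1+2j})^{-1/2},$$
uniformly in $y$. Since $j\ge1$, summation over $\ell\ge Hh$ bounds the conditional $L^2$ norm of $D_3^{(j)}(y)$ by $C\Lambda^\beta H^{-1}n^{-\gamma}$.

As $E\Lambda\le d+2$, for any $\delta'>0$ we can choose $H$, independently of $g$ and $\mu$, such that
$$\limsup_nP\big(|(\tilde g-\check g)^{(j)}(y_*(X_0))|>\delta'n^{-\gamma}\big)\le\delta'.\tag{3.13}$$
This proves the theorem under A.II(i).

*Step 3: the mode.* We claim that, for $f=\check g-g$ and for $f=\tilde g-g$,
$$\|f'\|_*=O_P(h^{\beta-1}),\qquad \|f''\|_*=o_P(1).\tag{3.14}$$
Write $\check g-g=(K_h*g-g)+D_0-D_3$, with $D_0=K_h*(1-\Pi)(G-g)$. The first term satisfies (3.14) by Taylor's formula and the moment conditions on $K$. The term $D_2$ satisfies it by Lemma 3.2.

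The calculations for $D_1$ and $D_3$ hold at every $y$ and use no moment condition on $K$. The calculation for $D_1$ also applies to $D_0$, with (3.12) in place of (3.11). Apply them to $K$, $K'$ and $K''$. With probability tending to one, the $\nu$-th derivatives of $D_0,D_1,D_3$, for $\nu=1,2,3$, then have conditional $L^2$ norms at most $C_H\Lambda^\beta h^{\beta-\nu}$, uniformly in $y$. On an interval $J$ of length $h$,
$$\sup_Jf^2\le Ch^{-1}\int_J(f^2+h^2f'^2).$$
Apply this to the first and second derivatives on the intervals $M+h[t,t+1]$, $t\in\mathbb Z$, and sum with weights $(1+|t|)^{-2}$. This proves (3.14).

By (3.10) and (3.14), both maximizers lie within $O_P(h^{\beta-1})=o_P(h)$ of $M$. They are therefore interior with probability tending to one, and Taylor's formula gives
$$\tilde\theta_n-\check\theta_n=-(\tilde g-\check g)'(M)/g''(M)+o_P(n^{-\gamma}).$$
Since $|g''(M)|\ge2\kappa$, the result follows from (3.13). □

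## 4. Concluding remarks

Mehra et al. (2000) compared the RNN and kernel estimators at equal bandwidths and found the variance ratio $f(x)$, the design density. This ratio changes with the unit in which $X$ is measured, because a window of width $h$ on the rank scale has width about $h/f(x)$ on the original scale. Theorem 2.3 makes the comparison at matched windows. For the mode, under A.I and A.II, rank estimators approximate the local polynomial estimator arbitrarily well to first order when $2<\beta<d+4$ and the design has a density. At $\beta=d+4$ they still attain the classical rate. For $\beta>d+4$ their worst-case error over all designs is larger by a power of $n$. The last statement applies to every procedure which is invariant under increasing transformations of the coordinates.

For $d=1$, $s=0$ and $\beta\ne2+3j$, the derivative has a simple optimal estimator. In the notation of Lemma 3.3 it is
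$$\sum_{\ell\ge h}\tfrac12\{A_\ell^+(a_\ell)+A_\ell^-(a_\ell)\},\qquad a_\ell=(n\ell^{2\beta-1})^{-1/3}.$$
By (2.4), the conditional bias and standard deviation of the term at scale $\ell$ are at most $C\Lambda n^{-\gamma}S_\ell^{\gamma-1/3}$, and these bounds sum to $C\Lambda\rho_n$. Thus the RNN method becomes rate optimal for every design once its single window is replaced by one window for each scale.

The estimators of Lemma 3.2 average over large nets and are not meant for computation. All our estimators use the known smoothness, and the bounds are not uniform in $x$. We have not determined the first order efficiency of ranks for $j=0$ or at $\beta=d+1+3j$.
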